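# Accelerated Alternating Minimization for Dykstra-Like Problems with Any Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract** Nesterov's overrelaxation is known to accelerate the alternating minimization of a convex objective made of two nonsmooth terms and a quadratic coupling. We consider $m$ nonsmooth blocks, visited in a fixed cyclic order. We show that exact, undamped block minimizations can be accelerated to the rate $O(1/k^2)$ for every $m$ and every convex coupling with Lipschitz gradient, with an accelerated linear rate under strong convexity. The overrelaxation which achieves this transfers momentum between neighboring blocks. We then determine what is possible with affine combinations of past iterates alone, as in the methods of Nesterov, Chebyshev or Anderson. For a quadratic coupling and exact minimizations, the best worst-case rate of such methods is $k^{-1-2/m}$, up to factors depending only on $m$. It is attained by a momentum of fractional order $2/m$.

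**Keywords** Alternating minimizations · Dykstra's algorithm · Cyclic block descent · Accelerated methods · Lower bounds

## 1 Introduction

This paper is about accelerating the most elementary block method, which minimizes an objective exactly with respect to each block in turn. The main example is Dykstra's algorithm [5] for the projection onto an intersection of convex sets. The general rate known for such cycles is $O(1/k)$ [3,15].

Chambolle and Pock [7] obtained $O(1/k^2)$ by a FISTA-type overrelaxation [2], for two blocks with a quadratic coupling, and more generally when each quadratic term involves only two blocks. Chambolle, Tan and Vaiter [8] extended the two-block result to strongly convex objectives and to several inner descent steps. These results do not cover Dykstra's algorithm for three sets. With two blocks a cycle is a forward–backward step, and with three this interpretation is lost.

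The accelerated methods we know for more blocks change the cycle or restrict the problem. One can update all blocks simultaneously with a damped step [2], or draw them at random [9,12]. For smooth objectives one can use full gradients [3] or a greedy choice of block [13]. Symmetric Gauss–Seidel sweeps handle additional blocks which are purely quadratic [18]. The closest result is the cyclic method of Lin, Song and Diakonikolas [19]. It has the rate $O(1/k^2)$ for composite problems, but it replaces the minimizations with dual averaging steps scaled by a global Lipschitz-type constant. Extrapolation of the unmodified cycle is used in practice, and its lack of symmetry is a known obstacle to the analysis, even for quadratics [4].

We answer two questions. Can a cycle of exact minimizations over $m$ nonsmooth blocks be accelerated to $O(1/k^2)$? Can this be done by extrapolating its iterates, as for $m=2$? The first answer is positive. The second is negative for every $m\ge3$, and we find the exact exponent which replaces $2$.

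### 1.1 The Problem

For $m\ge2$, we consider

$$\min_{x=(x_1,\dots,x_m)}\ \mathcal E(x):=\sum_{i=1}^m f_i(x_i)+h\Big(\sum_{i=1}^m A_ix_i\Big).\tag{1}$$

The *quadratic case* is $h(z)=\frac12\|z-z^\dagger\|^2$. It is dual to the computation of the proximity operator of a sum of $m$ functions, and for $m=2$ it is the problem of [8].

Our analysis uses the *tails*

$$t_i(x)=\sum_{j>i}A_jx_j,\qquad t(x)=(t_1(x),\dots,t_{m-1}(x)).$$

Given an initial point $x^0$ and a minimizer $x^*$, we write

$$\delta(x)=\mathcal E(x)-\mathcal E(x^*),\qquad R^2=\sum_{i=1}^{m-1}\|t_i(x^*-x^0)\|^2.$$

In the quadratic case with exact minimizations, our results are as follows.

- A suitable overrelaxation of the tails gives $\delta(x^k)\le 2R^2/(k+1)^2$ after $k$ cycles, for every $m$ (Theorem 1).
- For methods which only form affine combinations of past iterates, the best worst-case error after $n$ cycles lies between
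$$\frac{R^2}{200\,m^2\,(n+1)^{1+2/m}}\quad\text{and}\quad\frac{3m^3R^2}{(n+1)^{1+2/m}}$$
(Theorems 3 and 4).
- Under quadratic growth with a small constant $\mu$, and for fixed $m$, the best such methods use of order $\mu^{-m/(m+2)}$ cycles per digit of accuracy in the worst case. With the overrelaxation of the tails, $O(\mu^{-1/2})$ cycles suffice.

Section 2 establishes a descent rule for a whole cycle. Section 3 deduces the accelerated rates, also for nonquadratic $h$ and, in the quadratic case, for several inner steps. Sections 4 and 5 prove the upper and lower bounds with exponent $1+2/m$. Section 6 applies the method to Dykstra's algorithm and to the total variation. A polynomial estimate is proved in the Appendix.

### 1.2 Main Assumptions

All spaces are Euclidean. The functions $f_i:\mathcal X_i\to\mathbb R\cup\{+\infty\}$ are convex, proper and lower-semicontinuous. The maps $A_i:\mathcal X_i\to\mathcal Z$ are linear, and $h:\mathcal Z\to\mathbb R$ is convex and differentiable. We assume that (1) and the block subproblems below have solutions.

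For $1\le i<m$ we fix a subspace $V_i\subset\mathcal Z$ containing the ranges of $A_{i+1},\dots,A_m$, with orthogonal projector $P_i$. We assume that for some $L_i>0$,

$$h(z+v)\le h(z)+\langle\nabla h(z),v\rangle+\tfrac{L_i}2\|v\|^2\qquad(z\in\mathcal Z,\ v\in V_i).\tag{2}$$

If $\nabla h$ is $L$-Lipschitz, one can take $V_i=\mathcal Z$ and $L_i=L$. In the quadratic case we always take $V_i=\mathcal Z$ and $L_i=1$.

## 2 Sufficient Descent Rules

### 2.1 General Updates

As in [8], we allow $K_i\ge1$ proximal steps on block $i$, in a positive semidefinite metric $M_i$. **If $h$ is not quadratic, we require $K_i=1$.** Exact minimization is the choice $M_i=0$, $K_i=1$.

The input of a cycle is a point $\bar u=(\bar x,\bar t)$ of $\mathcal U=\prod_i\mathcal X_i\times\prod_{i<m}V_i$. The vector $\bar t_i$ is the prediction which block $i$ uses for the contribution of the later blocks, and we set $\bar t_m=0$. For $i=1,\dots,m$, we let $\xi_0=\bar x_i$ and compute, for $0\le l<K_i$,

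$$\xi_{l+1}\in\arg\min_\xi\ f_i(\xi)+h\Big(\sum_{j<i}A_jx_j^++A_i\xi+\bar t_i\Big)+\tfrac12\|\xi-\xi_l\|_{M_i}^2.\tag{3}$$

We then set

$$\hat x_i=\xi_{K_i},\qquad x_i^+=\frac1{K_i}\sum_{l=1}^{K_i}\xi_l,\qquad c_i=\sum_{j\le i}A_jx_j^++\bar t_i,\qquad r_i=\nabla h(c_i).\tag{4}$$

At the end of the cycle, we correct the predictions:

$$\hat t_i=\bar t_i+\tfrac1{L_i}P_i(r_{i+1}-r_i),\qquad 1\le i<m.\tag{5}$$

We write $(x^+,\hat u)=\mathcal T(\bar u)$, where $\hat u=(\hat x,\hat t)\in\mathcal U$.

Let $y$ be any point. We first check that

$$f_i(y_i)-f_i(x_i^+)+\langle r_i,A_i(y_i-x_i^+)\rangle\ge\tfrac1{2K_i}\big(\|y_i-\hat x_i\|_{M_i}^2-\|y_i-\bar x_i\|_{M_i}^2\big).\tag{6}$$

For $K_i=1$, this follows from the optimality condition $M_i(\bar x_i-x_i^+)-A_i^*r_i\in\partial f_i(x_i^+)$. For quadratic $h$ and any $K_i$, we repeat the argument of [8, Eq. (8)]. Let $\phi$ be the sum of the first two terms in (3). Then

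$$\phi(y_i)+\tfrac12\|y_i-\xi_l\|^2_{M_i}\ge\phi(\xi_{l+1})+\tfrac12\|y_i-\xi_{l+1}\|^2_{M_i+A_i^*A_i}.$$

We average over $l$ and use convexity. This gives (6), because its left-hand side equals $\phi(y_i)-\phi(x_i^+)-\frac12\|A_i(y_i-x_i^+)\|^2$.

The inequalities (6) involve gradients of $h$ at $m$ different points. The main step is to compare the values of $h$ along the chain formed by these points.

For $c,c'\in\mathcal Z$, the function $\tilde h=h-\langle\nabla h(c'),\cdot\rangle$ is minimal at $c'$. Evaluating it at $c-P_i\nabla\tilde h(c)/L_i$ and using (2), we obtain the classical inequality

$$h(c)\ge h(c')+\langle\nabla h(c'),c-c'\rangle+\tfrac1{2L_i}\|P_i(\nabla h(c)-\nabla h(c'))\|^2.$$

Let $b_i=A_i(y_i-x_i^+)$ and $\eta_i=t_i(y)-\bar t_i$, with $\eta_m=0$. By (4),

$$\sum_jA_jy_j-c_1=b_1+\eta_1,\qquad c_i-c_{i+1}=b_{i+1}+\eta_{i+1}-\eta_i.$$

Therefore

$$\begin{aligned}
h\Big(\sum_jA_jy_j\Big)&\ge h(c_1)+\langle r_1,b_1+\eta_1\rangle,\\
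h(c_i)&\ge h(c_{i+1})+\langle r_{i+1},b_{i+1}+\eta_{i+1}-\eta_i\rangle+\tfrac1{2L_i}\|P_i(r_i-r_{i+1})\|^2\quad(i<m).
\end{aligned}$$

We add these $m$ inequalities. Since $c_m=\sum_jA_jx_j^+$ and $\eta_i\in V_i$, we find

$$\begin{aligned}
&h\Big(\sum_jA_jy_j\Big)-h\Big(\sum_jA_jx_j^+\Big)-\sum_{i=1}^m\langle r_i,b_i\rangle\\
&\qquad\ge\sum_{i<m}\Big(\langle P_i(r_i-r_{i+1}),\eta_i\rangle+\tfrac1{2L_i}\|P_i(r_i-r_{i+1})\|^2\Big)\\
&\qquad=\sum_{i<m}\tfrac{L_i}2\big(\|t_i(y)-\hat t_i\|^2-\|t_i(y)-\bar t_i\|^2\big).
\end{aligned}\tag{7}$$

Introduce the linear map $\Lambda y=(y,t(y))\in\mathcal U$ and the seminorm

$$\|(x,t)\|_{\mathcal U}^2=\sum_{i=1}^m\tfrac1{K_i}\|x_i\|_{M_i}^2+\sum_{i=1}^{m-1}L_i\|t_i\|^2.$$

When we add (7) to the inequalities (6), the terms $\langle r_i,b_i\rangle$ cancel. We arrive at the descent rule

$$\boxed{\ \mathcal E(y)+\tfrac12\|\Lambda y-\bar u\|_{\mathcal U}^2\ \ge\ \mathcal E(x^+)+\tfrac12\|\Lambda y-\hat u\|_{\mathcal U}^2\quad\text{for all }y.\ }\tag{8}$$

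### 2.2 The Case of Alternating Minimizations

Assume in this subsection that $h$ is quadratic and the minimizations are exact. Then $\bar x$ is not used in (3), and (5) becomes

$$\hat t_i=A_{i+1}x_{i+1}^++\bar t_{i+1}.$$

The map $\bar t\mapsto\hat t$ has the chain structure of the resolvent splittings in [6,21]. What makes it suitable for acceleration is the inequality (8) on the objective.

If $\bar t=t(\bar x)$, then $x^+$ is the result of an ordinary cycle of block minimizations started at $\bar x$. We denote it by $T\bar x$. On $\mathcal Z^{m-1}$, define

$$S(d_1,\dots,d_{m-1})=(d_2,\dots,d_{m-1},0),\qquad D=I-S.$$

With $d=t(T\bar x-\bar x)$, we have $\hat t-\bar t=Dd$. For $m=2$ we have $D=I$, so $\hat t$ is the tail of the new iterate. For $m\ge3$ the two differ in general, and $D$ is not symmetric.

Since $d_1=\sum_i(Dd)_i$, the Cauchy–Schwarz inequality gives

$$\langle Dd,d\rangle=\tfrac12\|Dd\|^2+\tfrac12\|d_1\|^2\le\tfrac m2\|Dd\|^2.$$

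Expanding the squares in (8), we deduce

$$\mathcal E(T\bar x)\le\mathcal E(y)+\langle Dd,t(y-\bar x)\rangle-\tfrac1m\langle Dd,d\rangle.\tag{9}$$

## 3 Accelerated Alternating Minimization and Descent

We return to the general setting of Sect. 2.1. Let $\mu\ge0$ be such that $\mathcal E-\frac\mu2\|\Lambda\,\cdot\|_{\mathcal U}^2$ is convex. With (8) available, we can use the usual argument of [2,8,22].

Given an iterate $x$, a point $v\in\mathcal U$ and $\tau\in(0,1]$, define

$$\bar u=(1-\tau)\Lambda x+\tau v,\qquad(x^+,\hat u)=\mathcal T(\bar u),\qquad v^+=v+\tfrac1\tau(\hat u-\bar u).\tag{10}$$

For $y=(1-\tau)x+\tau x^*$, we have $\Lambda y-\bar u=\tau(\Lambda x^*-v)$ and $\Lambda y-\hat u=\tau(\Lambda x^*-v^+)$. Hence (8) yields

$$\begin{aligned}
\delta(x^+)+\tfrac{\tau^2}2\|\Lambda x^*-v^+\|_{\mathcal U}^2\le{}&(1-\tau)\delta(x)+\tfrac{\tau^2}2\|\Lambda x^*-v\|_{\mathcal U}^2\\
&-\tfrac\mu2\tau(1-\tau)\|\Lambda(x^*-x)\|_{\mathcal U}^2.
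\end{aligned}\tag{11}$$

The term $(1-\tau)\delta(x)$ is absent when $\tau=1$.

### 3.1 The Nonstrongly Convex Case

Let $\theta_0=0$ and $\theta_k=\frac12\big(1+\sqrt{1+4\theta_{k-1}^2}\big)$. For $k\ge1$ we have $\theta_k^2-\theta_k=\theta_{k-1}^2$ and $\theta_k\ge(k+1)/2$.

At step $k$ we take $\mu=0$ and $\tau=1/\theta_k$, and multiply (11) by $\theta_k^2$. This shows that

$$\theta_k^2\,\delta(x^k)+\tfrac12\|\Lambda x^*-v^k\|_{\mathcal U}^2$$

is nonincreasing along the following algorithm, which proves Theorem 1.

> **Algorithm 1** Accelerated cyclic method
>
> Choose $x^0$ and let $v^0=\Lambda x^0$.
>
> For $k\ge1$, compute $(x^k,v^k)$ from $(x^{k-1},v^{k-1})$ by (10), with $\tau=1/\theta_k$.

**Theorem 1** *Let the assumptions of Sect. 1.2 hold, with $K_i=1$ for all $i$ unless $h$ is quadratic. For every $m\ge2$ and $k\ge1$, Algorithm 1 satisfies*

$$\delta(x^k)\le\frac2{(k+1)^2}\Bigg(\sum_{i=1}^{m-1}L_i\Big\|\sum_{j>i}A_j(x_j^*-x_j^0)\Big\|^2+\sum_{i=1}^m\frac{\|x_i^*-x_i^0\|_{M_i}^2}{K_i}\Bigg).$$

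For $m=2$ and quadratic $h$, this is [8, Theorem 2].

If the $A_i$ are the coordinate embeddings, (1) is the general composite problem $\sum_if_i(x_i)+h(x_1,\dots,x_m)$. One can then take for $L_i$ the smoothness constant of $h$ in the variables $x_{i+1},\dots,x_m$. No smoothness constant is needed for the first block, a feature obtained in [9] for a randomized method.

*Remark 1 (the constant).* Consider the quadratic case with exact minimizations, and let $a_j=A_j(x_j^*-x_j^0)$. FISTA with simultaneous, uniformly damped updates satisfies the same bound with $m\sum_j\|a_j\|^2$ in place of $R^2$. Neither constant dominates. The quantity $R^2$ is smaller by a factor of order $m$ if $a_j=(-1)^ja$, and larger by such a factor if $a_j=a$. Its mean over all orderings of the blocks is

$$\frac{m+1}6\sum_j\|a_j\|^2+\frac{m-2}3\Big\|\sum_ja_j\Big\|^2.$$

*Remark 2 (sparse couplings).* If the coupling is a sum of terms, each involving some of the blocks, one can keep separate tails for each term. Inequality (7) is then applied to each term, along the blocks which occur in it, and the results are added. A term with two blocks needs a single tail. For quadratic terms, this is the pairwise setting of [7].

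### 3.2 The Strongly Convex Case

Assume $\mu>0$, and choose $\tau\in(0,1)$ with $\tau^2\le\mu(1-\tau)$. We apply (10) with $x=x^{k-1}$ and $v=(1-\tau)v^{k-1}+\tau\Lambda x^{k-1}$. By convexity,

$$\|\Lambda x^*-v\|_{\mathcal U}^2\le(1-\tau)\|\Lambda x^*-v^{k-1}\|_{\mathcal U}^2+\tau\|\Lambda(x^*-x^{k-1})\|_{\mathcal U}^2.$$

In (11), the contribution of the last term is absorbed by the strong convexity term. Thus $\delta(x^k)+\frac{\tau^2}2\|\Lambda x^*-v^k\|_{\mathcal U}^2$ is multiplied by at most $1-\tau$ at each step.

> **Algorithm 2** Accelerated cyclic method, strongly convex case
>
> Choose $x^0$ and $\tau\in(0,1)$ with $\tau^2\le\mu(1-\tau)$. Let $v^0=\Lambda x^0$.
>
> For $k\ge1$, compute $(x^k,v^k)$ by (10) from $x=x^{k-1}$ and $v=(1-\tau)v^{k-1}+\tau\Lambda x^{k-1}$.

**Theorem 2** *In the setting of Theorem 1, assume that $\mathcal E-\frac\mu2\|\Lambda\,\cdot\|_{\mathcal U}^2$ is convex for some $\mu>0$. Then Algorithm 2 satisfies*

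$$\delta(x^k)\le(1-\tau)^k\Big(\delta(x^0)+\tfrac{\tau^2}2\|\Lambda(x^*-x^0)\|_{\mathcal U}^2\Big).$$

For small $\mu$ one can take $\tau\sim\sqrt\mu$. Strong convexity is required only of the sum $\mathcal E$, and not of the individual $f_i$.

## 4 Overrelaxation of Fractional Order

In this section and the next, $h$ is quadratic and the minimizations are exact. We set $\sigma=2/m$.

A *plain extrapolation method* with $n$ cycles computes $x^k=T\bar x^k$ for $k=1,\dots,n$, where $\bar x^k$ lies in the affine hull of $x^0,\dots,x^{k-1}$. It returns a point in the affine hull of $x^0,\dots,x^n$. The coefficients are real scalars, common to all blocks, and may depend on the problem in any way. This includes Nesterov, heavy-ball, Chebyshev, Halpern and Anderson extrapolation of $T$, with restarts or line searches.

We look for a method of the form

$$\bar x^k=\Big(1-\frac1{\theta_k}\Big)x^{k-1}+\frac{v^k}{\theta_k},\qquad v^k=x^0+\frac1m\sum_{j=1}^{k-1}\kappa_{k-j}\,\theta_j\,(x^j-\bar x^j),\tag{12}$$

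with $\theta_k$ as in Sect. 3.1. Let $\kappa_0=1$ and $e^k=\theta_k\,t(x^k-\bar x^k)$. We use (9) with $y=(1-1/\theta_k)x^{k-1}+x^*/\theta_k$ and multiply by $\theta_k^2$:

$$\theta_k^2\delta(x^k)\le\theta_{k-1}^2\delta(x^{k-1})+\langle De^k,t(x^*-v^k)\rangle-\tfrac1m\langle De^k,e^k\rangle.$$

Let $g=\sum_{k=1}^ne^k$. We insert (12), sum over $k$ and use $\|D\|\le2$. This gives

$$\theta_n^2\delta(x^n)\le2R\|g\|-\frac{\Sigma}m,\qquad\Sigma:=\sum_{1\le j\le k\le n}\kappa_{k-j}\langle De^k,e^j\rangle.\tag{13}$$

We need $\Sigma$ to control $\|g\|^2$. For $D=I$, Nesterov's choice $\kappa_j=1$ does so. For general $m$, we take $\beta=1-1/n$ and

$$\kappa(w)=\sum_{j\ge0}\kappa_jw^j=(1-\beta w)^{-\sigma}.\tag{14}$$

These are damped weights of a discrete fractional integral [20]. We estimate $\Sigma$ in the frequency domain, in the spirit of the control-theoretic analysis of [16].

Let $e(w)=\sum_ke^kw^k$, with values in the complexification of $\mathcal Z^{m-1}$. Let $\oint$ denote the mean over $|w|=1$. Parseval's identity gives

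$$\Sigma=\oint\operatorname{Re}\langle De(w),\kappa(w)e(w)\rangle.$$

The adjacency matrix of a path with $m-1$ vertices has norm $2\cos(\pi/m)$. Hence, as in [14],

$$|\langle Se,e\rangle|\le\sum_{i=1}^{m-2}\|e_i\|\,\|e_{i+1}\|\le\cos(\pi/m)\|e\|^2.$$

It follows that

$$\Sigma\ge\oint\big(\operatorname{Re}\kappa-\cos(\pi/m)|\kappa|\big)\|e\|^2.$$

Write $1-\beta w=\rho\exp(\mathrm i\psi)$, where $\rho\ge1/n$ and $|\psi|<\pi/2$. We have $\pi/m=\sigma\pi/2$, and $\sin(\sigma s)\ge\sigma\sin s$ on $[0,\pi/2]$. Therefore

$$\begin{aligned}
\operatorname{Re}\kappa-\cos(\pi/m)|\kappa|&=\rho^{-\sigma}\int_{|\psi|}^{\pi/2}\sigma\sin(\sigma s)\,ds\ \ge\ \sigma^2\rho^{1-\sigma}\,\frac{\cos\psi}\rho\\
&\ge\sigma^2n^{\sigma-1}\operatorname{Re}\frac1{1-\beta w}\ \ge\ \frac{\sigma^2n^{\sigma-1}}2\sum_{l\in\mathbb Z}\beta^{|l|}w^l.
\end{aligned}$$

Consequently

$$\Sigma\ge\frac{\sigma^2n^{\sigma-1}}2\sum_{j,k=1}^nG_{jk}\langle e^j,e^k\rangle,\qquad G_{jk}=\beta^{|j-k|}.$$

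The matrix $G$ is positive definite, since its symbol is the Poisson kernel. The vector $a_j=1-\beta+\beta(\mathbf 1_{j=1}+\mathbf 1_{j=n})$ satisfies $(Ga)_k=1+\beta$ for all $k$, and $\sum_ja_j=1+2\beta$. The Cauchy–Schwarz inequality for $G$ then gives

$$\|g\|^2\le\frac{1+2\beta}{1+\beta}\sum_{j,k}G_{jk}\langle e^j,e^k\rangle\le\frac32\sum_{j,k}G_{jk}\langle e^j,e^k\rangle.$$

Thus $\Sigma\ge\frac13\sigma^2n^{\sigma-1}\|g\|^2$. Maximizing the resulting bound in (13) over $\|g\|$, we find

$$\theta_n^2\delta(x^n)\le\frac{3m}{\sigma^2}R^2n^{1-\sigma}=\frac34m^3R^2n^{1-\sigma}.$$

Since $\theta_n\ge(n+1)/2$, this proves the next theorem.

> **Algorithm 3** Fractional overrelaxation
>
> Choose $x^0$ and $n\ge1$, and define $\kappa_j$ by (14).
>
> For $k=1,\dots,n$, compute $\bar x^k$ by (12) and let $x^k=T\bar x^k$.

**Theorem 3** *In the quadratic case with exact minimizations, the plain extrapolation method of Algorithm 3 satisfies*

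$$\delta(x^n)\le\frac{3m^3R^2}{(n+1)^{1+2/m}}.$$

Algorithm 3 needs $n$ in advance and stores all past residuals. Its purpose is to identify the best exponent in its class.

Suppose now that $\mathcal E$ has *quadratic growth*, in the sense that

$$\delta(x)\ge\frac\mu2\inf_{x^*\in\arg\min\mathcal E}\|t(x-x^*)\|^2\quad\text{for all }x.\tag{15}$$

Theorem 3 holds for every minimizer, so a run of Algorithm 3 halves $\delta$ as soon as $n+1\ge(12m^3/\mu)^{m/(m+2)}$. Restarting it gives a linear rate. For Algorithm 1, the same argument only requires $n+1\ge\sqrt{8/\mu}$.

## 5 Lower Bounds

We now show that both exponents of Sect. 4 are optimal, already for linear subspaces. The spectrum of a product of projections is known to lie in a region with a corner at $1$ [1]. We use a circulant family of vectors, which also appears in the study of Bargmann invariants [17], to obtain a corner of angle $\pi-2\pi/m$.

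Let $\omega=\exp(2\pi\mathrm i/m)$, $\varepsilon\in[0,1/2]$ and $s\in[0,1]$. Define the probability vector

$$(\alpha_0,\dots,\alpha_{m-1})=(1-\varepsilon)(1-s,s,0,\dots,0)+\tfrac\varepsilon m(1,\dots,1).$$

The vectors $q_j=(\sqrt{\alpha_l}\,\omega^{-jl})_{0\le l<m}\in\mathbb C^m$ have norm one, and $q_0=q_m$. If $\Pi_j$ is the orthogonal projector onto $H_j=\mathbb Cq_j$, then

$$\Pi_jq_{j-1}=\zeta q_j,\qquad\zeta=\sum_l\alpha_l\omega^l=(1-\varepsilon)(1-s+s\omega).$$

We write $\lambda_s=\zeta^m$.

View $\mathbb C^m$ as a real Euclidean space. Let $h=\frac12\|\cdot\|^2$ and $A_j=I$, and let $f_j$ be the indicator function of $H_j^\perp$. Then $x^*=0$ is a minimizer. On the domain of $\mathcal E$, the cycle is the complex-linear map given by

$$r_0=\sum_jx_j,\qquad r_j=\Pi_jr_{j-1},\qquad(Tx)_j=x_j+r_j-r_{j-1}.$$

For $\lambda_s\ne1$, define

$$x_j^{(s)}=\frac{\zeta^{j-1}q_{j-1}-\zeta^jq_j}{1-\lambda_s}\in H_j^\perp.$$

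For this point we have $r_0=q_0$, hence $r_j=\zeta^jq_j$. It follows that

$$Tx^{(s)}=\lambda_sx^{(s)},\qquad\mathcal E(x^{(s)})=\tfrac12.\tag{16}$$

Pythagoras' theorem gives $\sum_j\|r_{j-1}-r_j\|^2=1-|\lambda_s|^2\le2|1-\lambda_s|$. Moreover, every $x$ satisfies

$$\|t(x)\|^2\le\tfrac{m(m-1)}2\|x\|^2\tag{17}$$

by the Cauchy–Schwarz inequality. Hence

$$\|t(x^{(s)})\|^2\le\frac{m^2}{|1-\lambda_s|}.\tag{18}$$

For $\varepsilon>0$, this problem has quadratic growth. Indeed, the map $J:\prod_jH_j^\perp\to\mathbb C^m$, $Jx=\sum_jx_j$, satisfies

$$JJ^*=\sum_j(I-\Pi_j)=m\,(I-\operatorname{diag}\alpha)\ge(m-1)\varepsilon I.$$

So any $x$ in the domain is within distance $\|Jx\|/\sqrt{(m-1)\varepsilon}$ of $\ker J=\arg\min\mathcal E$. By (17), condition (15) holds with $\mu=2\varepsilon/m$.

We now combine several values of $s$. Let $\mathcal P_n$ be the set of real polynomials of degree at most $n$ with $p(1)=1$. Set $W(s)=|1-\lambda_s|/m^2$ if $\varepsilon=0$, and $W(s)=1$ if $\varepsilon>0$. The function

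$$F(p)=\max_{s\in[0,1]}W(s)|p(\lambda_s)|^2$$

is convex and coercive on $\mathcal P_n$. It therefore has a minimizer $p_*$, with value $F_*>0$.

The subdifferential of this maximum is the convex hull of the gradients at the active values of $s$. Hence there is a finitely supported probability $(\nu_s)$ on these values such that $p_*$ also minimizes the $\nu$-average. In other words,

$$\sum_s\nu_sW(s)|p(\lambda_s)|^2\ge F_*\quad\text{for all }p\in\mathcal P_n.\tag{19}$$

On the support of $\nu$ we have $\lambda_s\ne1$.

Take the orthogonal sum of the corresponding problems, with initial point

$$x^0=\bigoplus_s\sqrt{\nu_sW(s)}\ x^{(s)}.$$

Since $T$ is linear, an induction shows that any plain extrapolation method returns $p(T)x^0$ for some $p\in\mathcal P_n$. By (16) and (19), its error is at least $F_*/2$.

If $\varepsilon=0$, then $R\le1$ by (18). If $\varepsilon=m\mu/2$, then (15) holds and $\delta(x^0)=1/2$. The lower bounds on $F_*$ given by Lemma 1 in the Appendix, together with $64\mathrm e<200$, complete the proof of the following result.

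**Theorem 4** *Let $m\ge2$ and $n\ge1$. In each case below, there is a problem (1) with $h=\frac12\|\cdot\|^2$, $A_i=I$ and $f_i$ indicator functions of linear subspaces, and an initial point $x^0$, such that the bound holds for the output $x$ of every plain extrapolation method with $n$ cycles.*

*(i) One has $R\le1$ and*

$$\delta(x)\ge\frac1{200\,m^2\,(n+1)^{1+2/m}}.$$

*(ii) Given $0<\mu<1/(8m^2)$, condition (15) holds and*

$$\delta(x)\ge\exp\big(-2n\,(8m^2\mu)^{m/(m+2)}\big)\,\delta(x^0)>0.$$

For three sets, the best exponent of plain extrapolation is thus $5/3$. Algorithm 1 escapes this bound because it applies the operator $D$ to the residual, which mixes the blocks.

## 6 Applications

### 6.1 Dykstra's Algorithm

Let $g_1,\dots,g_m$ be convex, proper and lower-semicontinuous. The dual of the computation of $z^*=\operatorname{prox}_{g_1+\dots+g_m}(z^\dagger)$ is the quadratic case of (1), with $f_i=g_i^*$ and $A_i=I$. We assume that it has a solution $x^*$, so that $z^*=z^\dagger-\sum_ix_i^*$.

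Here every family of tails comes from a point $x$, so Algorithm 1 can be written in the original variables. Start from $x^0=v^0=0$. At step $k$, let

$$\bar x=\Big(1-\frac1{\theta_k}\Big)x^{k-1}+\frac{v^{k-1}}{\theta_k},\qquad z_0=z^\dagger-\sum_i\bar x_i.$$

Perform one unmodified cycle of Dykstra's algorithm:

$$z_i=\operatorname{prox}_{g_i}(z_{i-1}+\bar x_i),\qquad x_i^k=\bar x_i+z_{i-1}-z_i,\qquad i=1,\dots,m.$$

Finally, with $z_{m+1}:=z_m$, update

$$v_i^k=v_i^{k-1}+\theta_k\,(z_{i-1}-2z_i+z_{i+1}).$$

This changes $t_i(v)$ by $\theta_k(z_i-z_{i+1})=\theta_k(\hat t_i-\bar t_i)$, as (10) requires. The usual FISTA rule would have the first difference $z_{i-1}-z_i$ in place of the second difference.

Since $z_m=z^\dagger-\sum_ix_i^k$ and $\delta(x^k)\ge\frac12\|\sum_i(x_i^k-x_i^*)\|^2$, Theorem 1 gives, at step $k$,

$$\|z_m-z^*\|\le\frac{2R}{k+1}.\tag{20}$$

### 6.2 Three-Color Splitting of the Total Variation

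The even/odd discretization used in [7,8] is designed to split into two blocks. Theorem 1 also covers the standard forward-difference model on a pixel grid $\Omega$,

$$\min_z\ \gamma\sum_{p\in\Omega}|(\nabla z)_p|+\tfrac12\|z-z^\dagger\|^2.$$

Give the term at $p=(p_1,p_2)$ the color $p_1+2p_2$ modulo $3$. Terms of the same color involve disjoint sets of pixels. The dual problem thus has three blocks, each made of independent problems over a disc of radius $\gamma$, and $\|A_i\|^2\le3$.

Order the colors so that their cardinalities satisfy $N_1\ge N_2\ge N_3$, and take $x^0=0$. Then

$$R^2\le2\|A_2x_2^*\|^2+3\|A_3x_3^*\|^2\le3\gamma^2(2N_2+3N_3)\le5\gamma^2|\Omega|.$$

As in (20), the root mean square error after $k$ cycles is at most $2\sqrt5\,\gamma/(k+1)$, for any image size. The corresponding bound for FISTA on the dual has $\sqrt8$ in place of $\sqrt5$.

## 7 Conclusion

The acceleration of alternating minimizations requires neither two blocks nor a quadratic coupling: in the tail variables, a whole cycle satisfies the same descent rule as a forward–backward step. What is special to two blocks is that plain extrapolation attains the rate $1/k^2$. With $m$ blocks and a quadratic coupling, its optimal exponent is $1+2/m$.

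When $K_i>1$, our proof uses the averaged inner iterates, as does that of [8]. We have not settled the question, raised there, of whether this averaging can be omitted.

## Appendix: A Polynomial Estimate

The use of conformal maps to bound polynomial acceleration is classical [11]. Part (i) below is a case of Szegő's inequality at a corner [23], which we prove with an explicit constant.

**Lemma 1** *Let $p\in\mathcal P_n$, $\sigma=2/m$ and $\lambda_s=(1-\varepsilon)^m(1-s+s\omega)^m$ for $s\in[0,1]$.*

*(i) If $\varepsilon=0$, then $\max_s|1-\lambda_s||p(\lambda_s)|^2\ge(32\mathrm e)^{-1}(n+1)^{-1-\sigma}$.*

*(ii) If $\varepsilon=m\mu/2$ with $0<8m^2\mu<1$, then $\max_s|p(\lambda_s)|\ge\exp\big(-n(8m^2\mu)^{1/(1+\sigma)}\big)$.*

*Proof* Let $\Delta$ be the convex hull of the $m$-th roots of unity. Its boundary consists of the points $\omega^j(1-s+s\omega)$. By the exterior Schwarz–Christoffel formula [10], there is a conformal map $\Psi$ from $\{|w|>1\}$ onto $\mathbb C\setminus\Delta$, continuous up to the circle, with

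$$\Psi(1)=1,\qquad\Psi'(w)=C\,(1-w^{-m})^\sigma.$$

Here $C$ is the logarithmic capacity of $\Delta$. We have $C\ge1/2$, since $\Delta=[-1,1]$ if $m=2$, and $\Delta$ contains a disc of radius $1/2$ if $m\ge3$.

If $Q$ is a polynomial of degree at most $N$, the maximum principle applied to $Q(\Psi(w))/w^N$ gives

$$|Q(\Psi(w))|\le|w|^N\max_{\partial\Delta}|Q|.\tag{21}$$

(i) Take $Q(\zeta)=(1-\zeta^m)p(\zeta^m)^2$ and $N=m(2n+1)$. The quantity to be bounded is $B=\max_{\partial\Delta}|Q|$, and $|Q'(1)|=m$.

Let $\rho=\mathrm e^{1/N}$. By (21), we have $|Q|\le\mathrm eB$ on the curve $\Psi(\{|w|=\rho\})$, and hence inside it. Apply Koebe's one-quarter theorem to the discs of radius $\rho-1$ centered on $\{|w|=\rho\}$. It shows that the distance from this curve to $\Delta$ is at least

$$\frac{\rho-1}4\,C\,(1-\rho^{-m})^\sigma\ \ge\ r:=\frac1{8N(2n+2)^\sigma}.$$

Cauchy's estimate on the disc of center $1$ and radius $r$ gives $m\le\mathrm eB/r$. Therefore

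$$B\ge\frac1{8\mathrm e\,(2n+1)(2n+2)^\sigma}\ge\frac1{32\mathrm e\,(n+1)^{1+\sigma}}.$$

(ii) Take $Q(\zeta)=p((1-\varepsilon)^m\zeta^m)$ and $N=mn$. Choose $\ell>0$ such that $\Psi(\mathrm e^{\ell/m})=1/(1-\varepsilon)$. Since $Q$ equals $1$ at this point, (21) gives $\max_s|p(\lambda_s)|\ge\mathrm e^{-n\ell}$.

Using $1-\mathrm e^{-v}\ge v/2$ on $[0,1]$, we find

$$m\mu\ge\frac\varepsilon{1-\varepsilon}=C\int_1^{\mathrm e^{\ell/m}}(1-u^{-m})^\sigma du\ge\frac1{2m}\int_0^\ell(1-\mathrm e^{-v})^\sigma dv\ge\frac{\min(\ell,1)^{1+\sigma}}{8m}.$$

As $8m^2\mu<1$, this implies $\ell\le(8m^2\mu)^{1/(1+\sigma)}$. $\square$

## References

1. Badea, C., Grivaux, S., Müller, V.: The rate of convergence in the method of alternating projections. St. Petersburg Math. J. **23** (2012)
2. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2** (2009)
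3. Beck, A., Tetruashvili, L.: On the convergence of block coordinate descent type methods. SIAM J. Optim. **23** (2013)
4. Bertrand, Q., Massias, M.: Anderson acceleration of coordinate descent. In: AISTATS (2021)
5. Boyle, J.P., Dykstra, R.L.: A method for finding projections onto the intersection of convex sets in Hilbert spaces. In: Lecture Notes in Statistics, vol. 37. Springer (1986)
6. Bredies, K., Chenchene, E., Lorenz, D.A., Naldi, E.: Degenerate preconditioned proximal point algorithms. SIAM J. Optim. **32** (2022)
7. Chambolle, A., Pock, T.: A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. SMAI J. Comput. Math. **1** (2015)
8. Chambolle, A., Tan, P., Vaiter, S.: Accelerated alternating descent methods for Dykstra-like problems. J. Math. Imaging Vis. (2017). doi:10.1007/s10851-017-0724-6
9. Diakonikolas, J., Orecchia, L.: Alternating randomized block coordinate descent. In: ICML (2018)
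10. Driscoll, T.A., Trefethen, L.N.: Schwarz–Christoffel Mapping. Cambridge University Press (2002)
11. Eiermann, M., Niethammer, W., Varga, R.S.: A study of semiiterative methods for nonsymmetric systems of linear equations. Numer. Math. **47** (1985)
12. Fercoq, O., Richtárik, P.: Accelerated, parallel, and proximal coordinate descent. SIAM J. Optim. **25** (2015)
13. Guminov, S., Dvurechensky, P., Tupitsa, N., Gasnikov, A.: On a combination of alternating minimization and Nesterov's momentum. In: ICML (2021)
14. Haagerup, U., de la Harpe, P.: The numerical radius of a nilpotent operator on a Hilbert space. Proc. Amer. Math. Soc. **115** (1992)
15. Hong, M., Wang, X., Razaviyayn, M., Luo, Z.-Q.: Iteration complexity analysis of block coordinate descent methods. Math. Program. **163** (2017)
16. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26** (2016)
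17. Li, M.-S., Tan, Y.-X.: Bargmann invariants for quantum imaginarity. Phys. Rev. A **111** (2025)
18. Li, X., Sun, D., Toh, K.-C.: A block symmetric Gauss–Seidel decomposition theorem for convex composite quadratic programming and its applications. Math. Program. **175** (2019). arXiv:1703.06629
19. Lin, C.Y., Song, C., Diakonikolas, J.: Accelerated cyclic coordinate dual averaging with extrapolation for composite convex optimization. In: ICML (2023)
20. Lubich, C.: Discretized fractional calculus. SIAM J. Math. Anal. **17** (1986)
21. Malitsky, Y., Tam, M.K.: Resolvent splitting for sums of monotone operators with minimal lifting. Math. Program. **201** (2023)
22. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
23. Szegő, G.: Über einen Satz von A. Markoff. Math. Z. **23** (1925)
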